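# A Short Proof of the Defective-Triple Theorem for Monotone Correction Operations

Claude

*Autonomous unpublished manuscript*

**Abstract**—Monotone correction of recognition algorithms on a sample of $q$ precedents is considered. Vorontsov's theorem states that a strongly defective triple forces errors beyond the inherent defect, and that all such errors can be avoided when there are no defective triples. The second assertion is derived from one explicit formula, a sum of powers of two, for every space of estimates with at least $q$ elements, in particular for real estimates. The original statement places no restriction on this space and is shown to be false without one. An exact criterion for an arbitrary linearly ordered space of estimates is then obtained; it covers every case in which the original assertion is true. The convergence theorem for the construction of a basis is recovered under its original hypotheses.

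## 1. INTRODUCTION

Let $\mathfrak J_i$ be a set of objects, and let $\mathfrak J_f$ and $\mathfrak J_e$ be linearly ordered sets of answers and estimates. Fix precedents $(x_k,y_k)\in\mathfrak J_i\times\mathfrak J_f$, where $k\in N=\{1,\dots,q\}$ and $q\ge2$. As in [1], an algorithm has the form $A=C\circ B$. Here the operator $B:\mathfrak J_i\to\mathfrak J_e$ belongs to a given family $\mathfrak M^0$, and the decision rule $C:\mathfrak J_e\to\mathfrak J_f$ is a monotone surjection. In particular, $|\mathfrak J_e|\ge|\mathfrak J_f|$.

A *monotone correction operation* combines algorithms $A_t=C_t\circ B_t$, $t=1,\dots,p$, into the algorithm
$$x\mapsto C\bigl(f(B_1(x),\dots,B_p(x))\bigr),$$
where $f:\mathfrak J_e^p\to\mathfrak J_e$ is any mapping that is nondecreasing in the coordinatewise order. If all the operators misorder a pair of precedents, no such $f$ can repair it. The central result of [1], Theorem 2, describes in terms of triples of precedents when all other pairs can be ordered correctly at once.

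Two earlier lines of argument are relevant.

1. *Sorting and interpolation.* The proof in [1] defines an auxiliary relation on $N$ and verifies its transitivity in four cases, with subcases. It then sorts the sample, replaces the answers by running maxima, and extends the result to $\mathfrak J_e^p$ by an interpolation lemma. Monotone correction is studied further in [2], whose text I have not been able to consult.

2. *Nonseparating linear extensions.* For distinct answers, a defective triple is the configuration excluded by Dushnik and Miller [3] in their definition of a nonseparating linear extension. From this viewpoint, the transitivity check can be shortened by the standard fact that a tournament without directed triangles is transitive. One must still classify the triangles, handle ties, and extend the mapping beyond the sample.

The proof given here needs no auxiliary relation, case analysis, induction, or interpolation. A monotone function is written down on the whole of $\mathfrak J_e^p$, and each of its avoidable errors exhibits a defective triple. The complete argument is Lemma 1 and Theorem 1 in Section 3. It assumes $|\mathfrak J_e|\ge q$. Section 4 shows that some restriction of this kind is necessary and settles all remaining spaces. Section 5 treats convergence. No outside result is used in the proofs.

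The function compares down-sets in the classical reverse lexicographic order. Felsner and Massow [4] use this order together with nonseparating extensions for a different problem. The leading term of the function corresponds to the maximum formula in [1, Lemma 1]. What is proposed here is to keep the lower terms as well and to read the triple off them.

## 2. DEFECTIVE PAIRS AND TRIPLES

The *defect* of an algorithm $A=C\circ B$ is the set
$$\mathbb D(A)=\{(j,k)\in N^2 : y_j<y_k,\ B(x_j)\ge B(x_k)\},$$
and its quality is measured by $Q(A)=|\mathbb D(A)|$.

Fix $A_1,\dots,A_p$ and put $\mathbf a_k=(B_1(x_k),\dots,B_p(x_k))$. For a monotone mapping $g$ from $\mathfrak J_e^p$ into any linearly ordered set, write
$$\mathbb D(g)=\{(j,k) : y_j<y_k,\ g(\mathbf a_j)\ge g(\mathbf a_k)\}.$$
Thus, the algorithm corrected by means of $f$ has defect $\mathbb D(f)$, whatever its decision rule.

**Definition 1.** The *inherent defect* is
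$$\mathbb D_0=\mathbb D(A_1)\cap\dots\cap\mathbb D(A_p)=\{(j,k): y_j<y_k,\ \mathbf a_k\le\mathbf a_j\}.$$
A pair $(j,k)$ is *removable* if $y_j<y_k$ and $\mathbf a_k\not\le\mathbf a_j$.

Monotonicity gives $\mathbb D_0\subseteq\mathbb D(g)$. Equality holds exactly when $g(\mathbf a_j)<g(\mathbf a_k)$ for every removable pair $(j,k)$.

**Definition 2** (see [1]). A triple $(j,s,k)$ is *defective* if $(j,k)\in\mathbb D_0$, $y_j\le y_s\le y_k$, and $\mathbf a_s$ is incomparable with both $\mathbf a_j$ and $\mathbf a_k$. It is *strongly defective* if, in addition, $y_j<y_s<y_k$.

Theorem 2 of [1] also assumes admissibility, meaning that $y_j\ne y_k$ implies $\mathbf a_j\ne\mathbf a_k$. We will not need this assumption.

## 3. AN EXPLICIT CORRECTION OPERATION

Number the precedents so that $y_1\le\dots\le y_q$, breaking ties arbitrarily, and set
$$\varphi(\mathbf a)=\sum_{k:\ \mathbf a_k\le\mathbf a}2^k,\qquad \mathbf a\in\mathfrak J_e^p. \tag{3.1}$$
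Increasing $\mathbf a$ can only add terms, so $\varphi$ is monotone.

**Lemma 1.** *If a removable pair $(j,s)$ belongs to $\mathbb D(\varphi)$, then $(j,s,k)$ is a defective triple for some $k>s$.*

**Proof.** Since $\mathbf a_s\not\le\mathbf a_j$, the term $2^s$ occurs in $\varphi(\mathbf a_s)$ but not in $\varphi(\mathbf a_j)$. The smaller powers add up to less than $2^s$, and yet $\varphi(\mathbf a_j)\ge\varphi(\mathbf a_s)$. Hence some term $2^k$ with $k>s$ occurs in $\varphi(\mathbf a_j)$ but not in $\varphi(\mathbf a_s)$. Thus,
$$y_j<y_s\le y_k,\qquad \mathbf a_k\le\mathbf a_j,\qquad \mathbf a_s\not\le\mathbf a_j,\qquad \mathbf a_k\not\le\mathbf a_s .$$
The first two conditions give $(j,k)\in\mathbb D_0$. Moreover, $\mathbf a_s\le\mathbf a_k$ would imply $\mathbf a_s\le\mathbf a_j$, and $\mathbf a_j\le\mathbf a_s$ would imply $\mathbf a_k\le\mathbf a_s$. So $\mathbf a_s$ is incomparable with both $\mathbf a_j$ and $\mathbf a_k$. ∎

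**Theorem 1** (cf. [1, Theorem 2]).

(a) *If there is a strongly defective triple, then $\mathbb D(f)\supsetneq\mathbb D_0$ for every monotone $f:\mathfrak J_e^p\to\mathfrak J_e$.*

(b) *If there are no defective triples and $|\mathfrak J_e|\ge q$, then $\mathbb D(f)=\mathbb D_0$ for some monotone $f:\mathfrak J_e^p\to\mathfrak J_e$.*

**Proof.** (a) We argue as in [1]. For a strongly defective triple $(j,s,k)$, both $(j,s)$ and $(s,k)$ are removable. The equality $\mathbb D(f)=\mathbb D_0$ would give $f(\mathbf a_j)<f(\mathbf a_s)<f(\mathbf a_k)$, which is impossible because $\mathbf a_k\le\mathbf a_j$.

(b) Lemma 1 gives $\mathbb D(\varphi)=\mathbb D_0$. For real estimates, take $f=\varphi$. In general, choose $e_1<\dots<e_q$ in $\mathfrak J_e$ and replace the values of $\varphi$ by their ranks:
$$f(\mathbf a)=e_{r(\mathbf a)},\qquad r(\mathbf a)=\max\bigl(1,\ |\{k:\varphi(\mathbf a_k)\le\varphi(\mathbf a)\}|\bigr). \tag{3.2}$$
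This mapping is monotone and orders $\mathbf a_1,\dots,\mathbf a_q$ exactly as $\varphi$ does. Therefore, $\mathbb D(f)=\mathbb D(\varphi)=\mathbb D_0$. ∎

Lemma 1 also applies when defective triples are present. Denote their set by $\mathbb T$.

**Corollary 1.** *If $|\mathfrak J_e|\ge q$, then mapping (3.2) satisfies $|\mathbb D(f)|\le|\mathbb D_0|+|\mathbb T|$.*

Indeed, each pair in $\mathbb D(f)\setminus\mathbb D_0$ consists of the first two entries of a defective triple, and different pairs give different triples.

**Example 1** (the data are from [1]). Let $\mathbf a_1=(3,2)$, $\mathbf a_2=(1,3)$, $\mathbf a_3=(2,1)$, and $y_k=k$. Then $\mathbb D_0=\{(1,3)\}$ and $\mathbb T=\{(1,2,3)\}$. The values of $\varphi$ are $10,4,8$, so $\mathbb D(\varphi)=\{(1,2),(1,3)\}$. By Theorem 1(a), no monotone mapping does better.

**Remark.** The running maxima used in [1] do not always give the required equality. For a chain $\mathbf a_1<\mathbf a_2<\mathbf a_3$ with answers $3,1,2$, they are $3,3,3$, and the removable pair $(2,3)$ stays defective. The proof above therefore also closes a gap in the original argument.

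## 4. ARBITRARY SPACES OF ESTIMATES

Assertion (b) is stated in [1] with no condition on the size of $\mathfrak J_e$. In that form it fails.

**Example 2.** Let $\mathfrak J_e=\mathfrak J_f=\{1,\dots,m\}$, where $m\ge2$, and let $q=m+2$ and $p=m+1$. Let the first $k-1$ coordinates of $\mathbf a_k$ equal $2$ and the others equal $1$. Take the answers $1,2,\dots,m,1,2$, in this order. The vectors form a strictly increasing chain, so admissibility holds and there are no defective triples. However, $\mathbb D(f)=\mathbb D_0$ would require
$$f(\mathbf a_1)<\dots<f(\mathbf a_m)\le f(\mathbf a_{m+1})<f(\mathbf a_{m+2}),$$
that is, at least $m+1$ different estimates.

We now determine exactly when equality is attainable. The criterion also covers samples that have defective triples but no strongly defective ones, on which Theorem 1 is silent.

**Definition 3.** Removable pairs $(j,s)$ and $(i,k)$ *conflict* if $\mathbf a_s\le\mathbf a_i$ and $\mathbf a_k\le\mathbf a_j$. A *staircase* of length $n$ is a sequence of removable pairs $(j_1,k_1),\dots,(j_n,k_n)$ such that $\mathbf a_{k_t}\le\mathbf a_{j_{t+1}}$ for all $t<n$. Let $h$ be the supremum of the lengths of staircases, with $h=0$ if there are none.

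These notions adapt the alternating cycles of dimension theory [5]. With only two possible answers, the absence of conflicts is the Ferrers, or biorder, condition [6].

Suppose that $g$ is monotone and $\mathbb D(g)=\mathbb D_0$. Then there are no conflicts, since a conflict would give
$$g(\mathbf a_j)<g(\mathbf a_s)\le g(\mathbf a_i)<g(\mathbf a_k)\le g(\mathbf a_j). \tag{4.1}$$
Furthermore, along every staircase,
$$g(\mathbf a_{j_1})<g(\mathbf a_{k_1})<\dots<g(\mathbf a_{k_n}). \tag{4.2}$$

**Theorem 2.** *For an arbitrary linearly ordered $\mathfrak J_e$, a monotone $f:\mathfrak J_e^p\to\mathfrak J_e$ with $\mathbb D(f)=\mathbb D_0$ exists if and only if there are no conflicts and $|\mathfrak J_e|>h$. In the absence of conflicts, $h\le q-1$.*

**Proof.** Necessity follows from (4.1) and (4.2).

Assume that there are no conflicts, and put $L(k)=\{i:(i,k)\in\mathbb D_0\}$. In the numbering used for (3.1), list precedents with equal answers in nonincreasing order of $|L(k)|$. We claim that $\mathbb D(\varphi)=\mathbb D_0$.

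Otherwise, Lemma 1 gives a removable pair $(j,s)$ and a defective triple $(j,s,k)$ with $k>s$. If $y_s<y_k$, then $(s,k)$ is removable and conflicts with $(j,s)$. If $y_s=y_k$, then $|L(s)|\ge|L(k)|$, while $j\in L(k)\setminus L(s)$. Hence there is an index $i\in L(s)\setminus L(k)$. The pair $(i,k)$ is removable and $\mathbf a_s\le\mathbf a_i$, so this pair conflicts with $(j,s)$. The claim follows, and (4.2) with $g=\varphi$ gives $h\le q-1$.

Now let $|\mathfrak J_e|>h$, and choose $e_0<\dots<e_h$ in $\mathfrak J_e$. Let $n(\mathbf a)$ be the greatest length of a staircase whose last index $k_n$ satisfies $\mathbf a_{k_n}\le\mathbf a$, or zero if there is no such staircase. The mapping $f(\mathbf a)=e_{n(\mathbf a)}$ is monotone. A removable pair $(j,k)$ is itself a staircase and can be appended to any staircase counted in $n(\mathbf a_j)$. Thus, $n(\mathbf a_k)>n(\mathbf a_j)$, and $\mathbb D(f)=\mathbb D_0$. ∎

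**Corollary 2.** *Suppose that there are no defective triples. Then a monotone $f:\mathfrak J_e^p\to\mathfrak J_e$ with $\mathbb D(f)=\mathbb D_0$ exists if and only if $|\mathfrak J_e|>h$. This inequality holds in each of the following cases:*

(a) $|\mathfrak J_e|\ge q-1$;

(b) $\mathbb D_0=\varnothing$.

**Proof.** Lemma 1 gives $\mathbb D(\varphi)=\mathbb D_0$, so there are no conflicts by (4.1). The first assertion now follows from Theorem 2, which also gives $h\le q-1$.

(a) Only the case $h=q-1$ needs attention. For a staircase of this length, (4.2) with $g=\varphi$ lists all $q$ indices, with distinct values of $\varphi$. The inequalities $\varphi(\mathbf a_{k_t})\le\varphi(\mathbf a_{j_{t+1}})<\varphi(\mathbf a_{k_{t+1}})$ then force $j_{t+1}=k_t$. Hence $y_{j_1}<y_{k_1}<\dots<y_{k_h}$, and $|\mathfrak J_e|\ge|\mathfrak J_f|>h$.

(b) Since $\mathbb D_0$ is empty, $\mathbf a_{k_t}\le\mathbf a_{j_{t+1}}$ implies $y_{k_t}\le y_{j_{t+1}}$. A staircase of length $h$ again yields $h+1$ different answers, so $|\mathfrak J_e|\ge|\mathfrak J_f|>h$. ∎

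Example 2 shows that $q-1$ cannot be replaced by $q-2$ in (a). Case (b) is Theorem 1 of [1], since an empty inherent defect excludes defective triples.

## 5. CONVERGENCE OF THE CONSTRUCTION OF A BASIS

The process of [1] starts with an algorithm $A_1$ and uses an auxiliary nonnegative quality functional $Q'$. Write $\Delta_p=\mathbb D(A_1)\cap\dots\cap\mathbb D(A_p)$.

At step $p\ge2$, the pairs in $\Delta_{p-1}$ are given positive weights. Among the algorithms with $Q'(A)\le\delta_p$, one chooses $A_p$ to maximize the weight of $\Delta_{p-1}\setminus\mathbb D(A_p)$. At every step, the monotone correction of $A_1,\dots,A_p$ is chosen to minimize $Q$. The process stops when $Q=0$.

**Theorem 3** (see [1, Theorem 3]). *Suppose that for each $(j,k)\in\mathbb D(A_1)$ some $B\in\mathfrak M^0$ satisfies $B(x_j)<B(x_k)$. Then, for any linearly ordered $\mathfrak J_e$, the thresholds $\delta_p$ can be chosen so that the process reaches $Q=0$ in at most $|\mathbb D(A_1)|+1$ steps.*

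**Proof.** The counting argument is that of [1]. If $\Delta_{p-1}\ne\varnothing$, take an algorithm $A$ whose operator orders one of its pairs correctly, and put $\delta_p=Q'(A)$. The maximum weight is attained, because $\Delta_{p-1}$ is finite, and it is positive. Hence $|\Delta_p|<|\Delta_{p-1}|$. Unless the process has already stopped, $\Delta_p=\varnothing$ for some $p\le|\mathbb D(A_1)|+1$. At that step, Corollary 2(b) supplies a monotone correction with $Q=0$. ∎

## REFERENCES

1. Vorontsov, K.V., The Task-Oriented Optimization of Bases in Recognition Problems, *Comput. Math. Math. Phys.*, 1998, vol. 38, no. 5, pp. 838–847.
2. Vorontsov, K.V., Optimization Methods for Linear and Monotone Correction in the Algebraic Approach to the Recognition Problem, *Comput. Math. Math. Phys.*, 2000, vol. 40, no. 1, pp. 159–168.
3. Dushnik, B. and Miller, E.W., Partially Ordered Sets, *Amer. J. Math.*, 1941, vol. 63, pp. 600–610.
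4. Felsner, S. and Massow, M., Linear Extension Diameter of Downset Lattices of 2-Dimensional Posets, arXiv:0907.1793, 2009.
5. Trotter, W.T. and Moore, J.I., The Dimension of Planar Posets, *J. Combin. Theory Ser. B*, 1977, vol. 22, no. 1, pp. 54–67.
6. Doignon, J.-P., Ducamp, A., and Falmagne, J.-C., On Realizable Biorders and the Biorder Dimension of a Relation, *J. Math. Psych.*, 1984, vol. 28, pp. 73–109.
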